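# Optimal Sampling of Extremes in Networks with Totally Positive Degree Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crawler explores an unknown network one link at a time, looking for nodes of large degree. We find the best of all adaptive crawlers on the branching-tree limit of a network with a given joint degree distribution. We assume that degrees are at least two and that the distribution is totally positive, which covers the bivariate Pareto model and Gaussian copulas with nonnegative correlation. Always following an unexplored link of the highest-degree node available stochastically maximizes every order statistic of the sample, for every budget. The proof rests on a characterization of total positivity: a Markov kernel has this property exactly when it can be simulated monotonically and independently of the order of the requests. Under regularity conditions on the joint tail we also compute the optimal cost, with lower bounds that allow random jumps. In the bivariate Pareto model with tail index $\gamma$, a degree above $u$ is found in an explicit multiple of $\log u$ queries, while a stationary random walk needs at least order $u^\gamma$. For general power-law joint tails, outside one critical case, the cost is $u^{\kappa+o(1)}$ with an explicit $\kappa$. For $\gamma>1$ this exponent skips the whole interval $[1,(\gamma+1)/2]$.

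**Key words:** network sampling, extreme values, degree correlations, total positivity, first hitting time.

## 1 Introduction

Large online networks can usually be observed only by following links, and each request has a cost. The nodes of interest are often the extreme ones, such as the users with most contacts. Since the characteristics of neighbors are correlated, the way a sample is collected affects how large its extremes are.

Avrachenkov, Markovich and Sreedharan [5] proposed to compare sampling procedures through the extremal index $\theta$ of the sampled degrees; see also [16]. They described a network by the joint degree distribution of adjacent nodes, with the bivariate Pareto law as the main example, and studied three stationary random walks. Under mixing conditions, a walk whose samples have tail $\overline F$ first exceeds a high level $u$ after about $1/(\theta\overline F(u))$ steps. This ranks given walks. It leaves open which procedure is best, and how fast extremes can be found at all.

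We study these questions with the following notion of optimality.

**Definition 1.** A crawler is *optimal for extremes* if, for all $n$, $k$ and $u$, it maximizes over all crawlers the probability that at least $k$ of the first $n$ discovered nodes have degree above $u$.

Such a crawler has at once

- the stochastically largest maximum and $k$th largest value, for every budget;
- the stochastically smallest first hitting time of every level;
- the stochastically largest number of distinct nodes above every level.

There is no general reason for it to exist, since the best next query may depend on the remaining budget and on the target.

Preferring high-degree nodes is an old heuristic, going back at least to Adamic et al. [1]. Methods for quick detection of hubs are analyzed in [3, 4]. In preferential attachment graphs, local algorithms with access to the degrees of all neighbors find the main hubs in polylogarithmic time [7, 10]. Aldous [2] computed the speed of greedy search on a binary tree with independent increments, and Pemantle [19] studied search costs on that tree. Index theorems for branching bandits [22] give exactly optimal policies for criteria such as expected discounted reward. They have been applied to graph exploration [8], and a monotone index can make a myopic rule optimal [6]. These theorems do not control the distribution of the sample at a fixed budget.

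### Our contributions

We work on the branching tree that describes a very large random network with joint degree distribution $f$ and degrees at least two. One query reveals the degree at the other end of one link. We assume that $f$ is totally positive.

Our main result, Theorem 2, is that the best-first crawler is optimal for extremes. This crawler always queries an unexplored link whose known end has the largest degree. It uses no knowledge of $f$, the budget or the target, and it dominates crawlers that know all three.

The tool is Theorem 1. A stochastically monotone kernel can be simulated by a monotone random map on states. We show that total positivity is exactly the condition under which this can be done on multisets of states.

Theorems 3 and 4 give the optimal cost under additional tail conditions. If a hub's neighbors exceed it with probability bounded away from zero, in the precise sense of Theorem 3, the largest sampled degree grows exponentially in the number of queries. For general power-law joint tails we obtain the exact exponent of the hitting time, except in one critical case. The Ledford–Tawn coefficient [14] separates two phases, and the exponent jumps between them. Random jumps improve neither the growth rate nor the exponent.

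The paper is arranged as follows. Section 2 constructs the coupling. Section 3 describes the model, proves optimality and gives two statements for finite networks. Section 4 computes the cost, Section 5 evaluates it for Pareto and Gaussian correlations, and Section 6 concludes.

## 2 Coupling of Totally Positive Kernels

Let $S$ be an interval of integers that is bounded below, and let $P$ be a stochastic matrix on $S$.

**Condition (TP).** For all $k$, all $x_1<\dots<x_k$ and all $y_1<\dots<y_k$ in $S$,
$$\det[P(x_i,y_j)]_{i,j\le k}\ge0 .$$

For a finite multiset $A$ of elements of $S$, let $N_A(h)$ be the number of its elements that are at least $h$. Write $A+x$ for $A$ with one more copy of $x$. Write $A\preceq B$ if $|A|=|B|$ and $N_A(h)\le N_B(h)$ for all $h$. Equivalently, the $k$th largest element of $A$ is at most that of $B$ for every $k$. In that case
$$\sum_{x\in A}\varphi(x)\le\sum_{x\in B}\varphi(x)\qquad\text{for every nondecreasing }\varphi. \tag{1}$$

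**Definition 2.** A *monotone abelian coupling* for $P$ is a random map $\Phi$ from finite multisets of $S$ to finite multisets of $S$ with the following properties.

(a) $\Phi(\emptyset)=\emptyset$, and $\Phi(A+x)$ consists of $\Phi(A)$ and one more element. We call that element the *answer* to the request $x$ after the requests $A$.

(b) For every fixed sequence of requests $x_1,\dots,x_n$, the successive answers are independent with laws $P(x_1,\cdot),\dots,P(x_n,\cdot)$.

(c) If $A\preceq B$, then $\Phi(A)\preceq\Phi(B)$.

Thus the multiset of answers does not depend on the order of the requests, and larger requests give larger answers.

**Theorem 1.** *A stochastic matrix has a monotone abelian coupling if and only if it satisfies (TP).*

We use two classical facts, due to Whitney [23] and Loewner [15], about a finite square matrix whose minors are all nonnegative; see also [20].

- It is a limit of matrices whose minors are all strictly positive.
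- If it is nonsingular, it is a finite product of nonsingular nonnegative bidiagonal matrices.

Attaching a stack of random instructions to each state, as we do below, is an idea of Diaconis and Fulton [9].

*Proof of sufficiency.* **Step 1: bidiagonal matrices.** Let $S$ be finite and $P$ bidiagonal. A request $x$ is answered by $x$ or $x+1$ in the upper bidiagonal case, and by $x-1$ or $x$ in the lower one. Let $p_x$ be the probability of the larger answer.

Give each state $x$ its own independent sequence of Bernoulli$(p_x)$ variables, with partial sums $U_x(n)$. The $n$th request at $x$ receives the larger answer when the $n$th variable equals one. Properties (a) and (b) are clear.

The quantity
$$N_A(x+1)+U_x\big(N_A(x)-N_A(x+1)\big)$$
equals $N_{\Phi(A)}(x+1)$ in the upper case and $N_{\Phi(A)}(x)$ in the lower case. The increments of $U_x$ are $0$ or $1$. Hence $(i,j)\mapsto j+U_x(i-j)$ is nondecreasing in both variables on $i\ge j$, and (c) follows.

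**Step 2: products.** If $\Phi$ and $\Psi$ are independent couplings for $P$ and $Q$, then $\Psi\circ\Phi$ is one for $PQ$. Properties (a) and (c) are inherited, and (b) follows by conditioning on $\Phi$.

Let $P$ be finite, nonsingular and stochastic, and suppose it satisfies (TP). Factor it into nonsingular nonnegative bidiagonal matrices, $P=B_1\cdots B_r$. Put $e_r=\mathbf 1$ and $e_{i-1}=B_ie_i$. These vectors are strictly positive, and $e_0=\mathbf 1$. The matrices
$$\operatorname{diag}(e_{i-1})^{-1}B_i\operatorname{diag}(e_i)$$
are stochastic and bidiagonal, and their product is $P$. So $P$ has a coupling.

**Step 3: limits.** For general $P$, let $S_K$ consist of the first $K$ states, or of all states if there are fewer. Approximate the restriction of $P$ to $S_K$, within $K^{-2}$ in each entry, by a matrix with strictly positive minors, and normalize its rows. This gives nonsingular stochastic matrices $P_K$ that satisfy (TP) and converge entrywise to $P$.

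Let $\Phi_K$ be a coupling for $P_K$, extended arbitrarily to multisets not supported in $S_K$. View it as a random element of a countable product of countable discrete spaces, with one coordinate $\Phi_K(A)$ for each $A$. By (b), the law of each coordinate converges to a probability law. The sequence is therefore tight and has a subsequential weak limit $\Phi$.

Each instance of (a), (b) or (c) involves finitely many discrete coordinates, so it passes to the limit. There are countably many instances, and $\Phi$ is the required coupling. ∎

*Proof of necessity.* Fix $x_1<\dots<x_k$ and $y_1<\dots<y_k$. For permutations $\sigma,\tau$, write $\sigma\to\tau$ if the requests $x_{\sigma(1)},\dots,x_{\sigma(k)}$ receive the answers $y_{\tau(1)},\dots,y_{\tau(k)}$. Put
$$Z(\tau)=\sum_\sigma\operatorname{sgn}(\sigma)\operatorname{sgn}(\tau)\,\mathbf 1\{\sigma\to\tau\}.$$
By (b), $\mathrm E Z(\mathrm{id})=\det[P(x_i,y_j)]$. We show that $Z(\mathrm{id})\in\{0,1\}$.

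First, $Z(\tau)$ does not depend on $\tau$. Let a prime denote the exchange of positions $i$ and $i+1$. The orders $\sigma$ and $\sigma'$ have made the same multiset of requests at every time except $i$. Their answer sequences are therefore equal, or differ by the exchange of those two positions. If they are equal, the pair $\{\sigma,\sigma'\}$ contributes zero to both $Z(\tau)$ and $Z(\tau')$. Otherwise it contributes the same amount to both. So $Z(\tau)=Z(\tau')$, and adjacent exchanges generate all permutations.

Suppose the common value is nonzero. Then every $\tau$ arises from some $\sigma$. Each $\sigma$ gives at most one $\tau$, so $\to$ is a bijection.

For every $t$, the identity order has the $\preceq$-smallest multiset of first $t$ requests. By (c) it also has the smallest multiset of first $t$ answers, which must be $\{y_1,\dots,y_t\}$. Hence $\mathrm{id}\to\mathrm{id}$, and $Z(\mathrm{id})=1$. ∎

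**Remark 1.** The last argument writes each minor as a probability, in the spirit of Karlin and McGregor [13]. Property (c) for single requests says that the rows of $P$ are stochastically increasing. We use this consequence of (TP) freely.

### 2.1 Check of condition (TP)

The matrix $[e^{a_ib_j}]$ has positive determinant when both sequences are strictly increasing [12]. Nonnegativity of all minors is preserved when rows or columns are multiplied by positive factors. By multilinearity, it is also preserved when a density is integrated over the cells of a rectangular grid. So, for a discrete law built from a copula and arbitrary marginals, it suffices to check the copula density.

*Gaussian copulas.* Up to row and column factors, the density is $\exp\{\rho z(x)z(y)/(1-\rho^2)\}$ with $z$ increasing. Thus (TP) holds for $0\le\rho<1$. This includes independence.

*Archimedean copulas with a completely monotone generator $\psi$.* Up to row and column factors, the density is
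$$\psi''(s(x)+s(y))=\int e^{-ts(x)}e^{-ts(y)}\,\nu(dt),$$
with $s$ monotone and $\nu$ a positive measure. By the composition formula [12], a minor equals
$$\int_{t_1<\dots<t_k}\det[e^{-t_ls(x_i)}]\,\det[e^{-t_ls(y_j)}]\prod_l\nu(dt_l).$$
The two determinants have the same sign, so (TP) holds. The same argument applies to survival copulas. The bivariate Pareto model of [5] is the case $\psi(s)=(1+s)^{-\gamma}$.

## 3 Optimal Crawling under Degree Correlations

### 3.1 Description of the model

From now on $S$ is the set of degrees, and its least element is $d_0\ge2$. Let $(D,D')$ be the degrees at the two ends of a random edge. They have a symmetric mass function $f(j,k)$ with marginal $f(j)>0$. Put
$$P(j,k)=f(j,k)/f(j).$$
Condition (TP) for $P$ is equivalent to nonnegativity of all minors of $f$. A uniformly chosen node has degree law $f_d(j)\propto f(j)/j$.

The local structure of a large random network with these correlations is described by a branching tree [17], which we take as our model. A link leaving a node of degree $j$ leads to a new node whose degree has law $P(j,\cdot)$, independently of the other links. A new node of degree $k$ has $k-1$ further links.

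### 3.2 Description of the crawlers

A link is *open* if one end is known and the other is not. Its *degree* is the degree of its known end. We start from any fixed, finite, nonempty list of open links, for example all links of a seed node.

At step $t$ a *crawler* queries an open link, of degree $X_t$, and learns the degree $D_t$ at the other end. Given the past and the choice of link, $D_t$ has law $P(X_t,\cdot)$. The queried link closes and $D_t-1\ge1$ new links open, so a query is always possible.

The choice of link may be randomized. It may depend on the whole past, on $f$, and on the budget and target. Moving through the explored part of the network is free. Random walks, breadth-first search and snowball sampling are all crawlers. We write
$$M_n=\max_{t\le n}D_t,\qquad T_u=\min\{t:D_t>u\}.$$

The *best-first* crawler (BF) always queries an open link of largest degree. Its quantities carry a star.

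### 3.3 Optimality of the best-first crawler

A competitor can save a good link and use it later, when BF has only worse ones. A step-by-step monotone coupling therefore fails. Theorem 1 lets us compare the accumulated queries instead.

**Theorem 2.** *Assume (TP). All crawlers with the same initial links can be realized on one probability space, each with its correct law, so that*
$$\{D_1,\dots,D_n\}\preceq\{D_1^*,\dots,D_n^*\}$$
*for every crawler and every $n$. In particular, BF is optimal for extremes.*

*Proof.* Let $\Phi$ be a monotone abelian coupling for $P$. Take the internal randomness of the crawlers independent of $\Phi$ and condition on it. For each crawler, define $D_t$ as the answer to the request $X_t$ after $X_1,\dots,X_{t-1}$. Then
$$\{D_1,\dots,D_t\}=\Phi(\{X_1,\dots,X_t\}). \tag{2}$$

This gives the correct law. A possible sequence of answers $d_1,\dots,d_n$ determines the crawler's requests $x_1,\dots,x_n$. The crawler obtains those answers exactly when the fixed sequence $x_1,\dots,x_n$ does. By (b), this has probability $\prod_tP(x_t,d_t)$.

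For a level $h$, let $b_0(h)$ be the number of initial links of degree at least $h$. Define
$$a_t(h)=\sum_{s\le t}\mathbf 1\{X_s\ge h\},\qquad b_t(h)=b_0(h)+\sum_{s\le t}(D_s-1)\mathbf 1\{D_s\ge h\}.$$
After $t$ queries there are $b_t(h)-a_t(h)$ open links of degree at least $h$. BF queries such a link whenever one exists. Hence
$$a_{t+1}(h)\le\min\{a_t(h)+1,\,b_t(h)\},\qquad a^*_{t+1}(h)=\min\{a^*_t(h)+1,\,b^*_t(h)\}. \tag{3}$$

We show by induction on $t$ that $a_t(h)\le a_t^*(h)$ for all $h$. This is trivial at $t=0$. If it holds at $t$, then $\{X_1,\dots,X_t\}\preceq\{X_1^*,\dots,X_t^*\}$. By (2) and (c),
$$\{D_1,\dots,D_t\}\preceq\{D_1^*,\dots,D_t^*\}. \tag{4}$$
Applying (1) with $\varphi(d)=(d-1)\mathbf 1\{d\ge h\}$ gives $b_t(h)\le b_t^*(h)$. Then (3) gives $a_{t+1}(h)\le a_{t+1}^*(h)$. This completes the induction and proves (4) for all $t$. ∎

**Remark 2.** In this coupling different crawlers see different realizations of the tree, so the conclusion is a comparison of laws. The proof does not use the symmetry of $f$, and $d-1$ can be replaced by any nondecreasing positive number of new links. For example, the theorem applies on a regular tree to an integer characteristic, such as income, that passes between neighbors by a totally positive kernel.

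**Remark 3.** Stochastically increasing rows are not enough. On the degrees $2,\dots,6$, let $f$ be proportional to
$$\begin{pmatrix}2&1&1&0&0\\1&0&0&1&0\\1&0&0&0&1\\0&1&0&0&3\\0&0&1&3&12\end{pmatrix}.$$
The rows of $P$ are stochastically increasing. Start with one open link of degree $3$ and one of degree $4$. BF finds degree $6$ within two queries with probability $1/2$. Querying the link of degree $3$ first, and then the best available link, succeeds with probability $\frac12\cdot\frac34+\frac12\cdot\frac12=\frac58$.

### 3.4 Finite networks

Consider finite random networks in which, for every fixed radius, the ball around the seed converges in distribution to the corresponding ball of the tree. Suppose that crawlers see only the explored subgraph and its degrees, and that the links at each node are presented in random order.

A crawler with $n$ queries depends only on the ball of radius $n+1$. There are countably many possible balls, so the convergence holds in total variation. Under (TP) and for fixed $n$, BF is therefore within $o(1)$ of the optimum in Definition 1, uniformly in $k$, $u$ and the competitor.

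With a different kind of query, the recursion (3) gives an exact statement at every network size. Let nodes $1,\dots,N$ have weights $w_i$. Join $i$ and $j$ independently with probability $p(w_i,w_j)<1$, where $p$ is symmetric and nondecreasing. A *list query* at a known, unqueried node reveals all its unknown neighbors and their weights. A crawler idles when no such node remains. BF queries an available node of largest weight.

**Proposition 1.** *In this model, all crawlers with the same seed nodes can be coupled so that, at every time, BF knows every node known to any other crawler.*

*Proof.* We use Sellke's construction for epidemics [21]. Give each non-seed node $j$ an independent standard exponential variable $E_j$. Declare $j$ known as soon as
$$\sum_{i\text{ queried}}-\log\big(1-p(w_i,w_j)\big)\ge E_j .$$
By lack of memory, every crawler has its correct law.

Let $a_t(h)$ and $b_t(h)$ count the queried and the known nodes of weight at least $h$. They satisfy (3). Suppose $a_t(h)\le a_t^*(h)$ for all real $h$. The summand above is nonnegative and nondecreasing in $w_i$, so for every $j$ the sum is at least as large for BF. Hence the known set of BF contains that of the competitor, and $b_t\le b_t^*$. Now (3) continues the induction. ∎

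## 4 Cost of Finding Extremes

We return to link queries on the tree. In this section $S$ is infinite, (TP) holds, and $f(j,k)>0$ for all $j,k\in S$.

The lower bounds apply to the larger class of *crawlers with jumps*. At any step such a crawler may instead use its query to obtain the root of a fresh independent tree, with all its links open. It may draw the degree of that root from $f_d$ or from the edge marginal $f$. Note that $f_d$ is stochastically smaller than $f$.

For comparison, consider the three stationary walks of [5] on a network of $N$ nodes with bounded mean degree. Each visits a node with probability at most a constant times its degree divided by $N$; for PageRank see [11]. A union bound gives
$$\mathrm P(T_u\le n)\le Cn\,\mathrm P(D>u), \tag{5}$$
whatever the extremal index is.

### 4.1 Growth of the maximum under tail dependence

**Theorem 3.** *In addition to the assumptions of this section, suppose that the law of $D'/d$ given $D=d$ converges to that of a random variable $\Lambda$ as $d\to\infty$. Suppose also that*
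$$\mathrm E(\log D)^2<\infty,\qquad \sup_d\mathrm E\big[(\log^+(D'/d))^2\mid D=d\big]<\infty,\qquad v:=\mathrm E\log^+\Lambda>0.$$
*Then, almost surely,*
$$\frac{\log M_n^*}{n}\to v\qquad\text{and}\qquad\frac{T_u^*}{\log u}\to\frac1v .$$
*For every $\varepsilon>0$, $\mathrm P(\log M_n>(v+\varepsilon)n)\to0$ uniformly over crawlers with jumps.*

*Proof.* By uniform integrability, $v(d):=\mathrm E[\log^+(D'/d)\mid D=d]\to v$.

For the last claim, choose $d_1$ above the initial degrees and so large that $v(d)\le v+\varepsilon/2$ and $\mathrm E\log^+(D/d)\le v$ for all $d\ge d_1$. Put $R_0=d_1$ and $R_t=\max(d_1,M_t)$. The increments of $\log R_t$ are $\log^+(D_t/R_{t-1})$.

Every link available at step $t$ has degree at most $R_{t-1}$. By stochastic monotonicity, the increments have conditional mean at most $v+\varepsilon/2$ and uniformly bounded conditional second moment. The same holds at a jump. Chebyshev's inequality for the martingale part of $\log R_n$ proves the claim.

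For BF, let $R_t$ now be the largest degree seen by time $t$, including the initial ones. Each query exceeds a fixed level $h$ with probability at least $\sum_{k>h}P(d_0,k)>0$. So $R_t\to\infty$ almost surely.

Since $\mathrm P(\Lambda>1)>0$, there is $p>0$ with $\mathrm P(D'>d\mid D=d)\ge p$ for all large $d$. After a new record $d$, BF queries links of degree $d$ for at least $d-1$ steps, unless the record is beaten sooner. The probability that $d$ becomes a record and survives those steps is at most $(1-p)^{d-1}$, which is summable.

By the Borel–Cantelli lemma, $X_t^*=R_{t-1}$ for all large $t$. The conditional mean increment of $\log R_t$ is then $v(R_{t-1})$, which tends to $v$. The strong law for martingales with bounded increment variances gives $n^{-1}\log R_n\to v$. The statement for $T_u^*$ follows by inversion. ∎

### 4.2 Exponent of the first hitting time

To treat weaker dependence as well, we describe the joint tail on a logarithmic scale by a gauge function, as in [18].

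**Condition (G).** As $j+k\to\infty$,
$$f(j,k)=\frac1{jk}\exp\big\{-g(\log j,\log k)+o(\log(j+k))\big\},$$
where $g$ is continuous and symmetric on $[0,\infty)^2$, homogeneous of order one, and positive away from the origin.

Put
$$\gamma=\min_{z\ge0}g(1,z),\qquad \eta=\frac{\gamma}{g(1,1)}.$$

**Lemma 1.** *Under (TP) and (G),*
$$g(x,y)\ge\gamma\max(x,y),\qquad g(x,y)\ge\tfrac12\,g(1,1)(x+y). \tag{6}$$
*Moreover $f(j)=j^{-\gamma-1+o(1)}$. For $x\ge0$, $y>0$ and $j=u^{x+o(1)}$,*
$$\mathrm P(D'>u^y\mid D=j)=u^{\gamma x-\min_{z\ge y}g(x,z)+o(1)}. \tag{7}$$
*For $0<s<\gamma$, as $j\to\infty$,*
$$\mathrm E[(D')^s\mid D=j]=j^{\gamma+\max_{z\ge0}\{sz-g(1,z)\}+o(1)}. \tag{8}$$

*Proof.* The first inequality in (6) follows from homogeneity and symmetry. For the second, take $j=u^{x+o(1)}$ and $k=u^{y+o(1)}$ in $f(j,j)f(k,k)\ge f(j,k)^2$. This gives $2g(x,y)\ge g(x,x)+g(y,y)$.

For the other statements, split the sums over $k$ into dyadic blocks. When $j=u^{x+o(1)}$, the block at $k=u^z$ has $f(j,\cdot)$-mass $j^{-1}u^{-g(x,z)+o(1+z)}$. A bounded range of $z$ contains $O(\log u)$ blocks, so the largest block determines the exponent. Blocks with large $z$ are bounded by a negligible geometric series, because $g(x,z)-sz\ge(\gamma-s)z$ for $0\le s<\gamma$. This gives the formula for $f(j)$, and division by $f(j)$ gives (7) and (8). ∎

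The same summation gives $\mathrm P(D>u)=u^{-\gamma+o(1)}$ and $\mathrm P(D>u,D'>u)=u^{-\gamma/\eta+o(1)}$. So $\gamma$ is the tail index and $\eta$ is the Ledford–Tawn coefficient. By (6), $\gamma\le g(1,1)\le2\gamma$.

**Theorem 4.** *In addition to the assumptions of this section, suppose that (G) holds and $\eta\ne\gamma/(\gamma+1)$. Define*
$$\kappa=\begin{cases}\gamma\left(\dfrac1\eta-1\right),&\eta>\dfrac{\gamma}{\gamma+1},\\[3mm] \displaystyle\min_{0\le r<1}\frac{g(r,1)-(\gamma+1)r}{1-r},&\eta<\dfrac{\gamma}{\gamma+1}.\end{cases} \tag{9}$$
*For every $\varepsilon>0$, as $u\to\infty$,*
$$\mathrm P(T_u^*\le u^{\kappa+\varepsilon})\to1,\qquad \sup\mathrm P(T_u\le u^{\kappa-\varepsilon})\to0,$$
*where the supremum is over all crawlers with jumps. In both cases $\kappa\le\gamma$. In the first case $\kappa<1$, and in the second $\kappa>(\gamma+1)/2>1$.*

By (7), a node of degree $d$ has on average $d^{\gamma+1-g(1,1)+o(1)}$ neighbors of larger degree. In the first case this number grows, and one hub is enough to reach the next scale. In the second it vanishes, and many hubs must be collected at each scale.

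*Proof.* **Range of $\kappa$.** In the first case $g(1,1)<\gamma+1$ and $\kappa=g(1,1)-\gamma$. So $\kappa<1$ and $\kappa\le\gamma$.

In the second case $\gamma+1<g(1,1)\le2\gamma$, so $\gamma>1$. The ratio in (9) tends to infinity as $r\uparrow1$, so its minimum is attained. By (6),
$$g(x,y)>\tfrac12(\gamma+1)(x+y)\qquad\text{for }(x,y)\ne(0,0), \tag{10}$$
which gives $\kappa>(\gamma+1)/2$. A point $r_0$ with $g(r_0,1)=\gamma$ satisfies $r_0<1$, by (6) and $g(1,1)>\gamma$. Using it in (9) gives $\kappa\le\gamma-r_0/(1-r_0)\le\gamma$.

**Lower bound, first case.** Let $u$ be an integer above the initial degrees. Before $T_u$, every open link has degree at most $u$. By monotonicity, (6) and (7), a link query exceeds $u$ with probability at most $u^{-\kappa+o(1)}$. A jump does so with probability at most $u^{-\gamma+o(1)}$. Since $\kappa\le\gamma$, a union bound finishes this case.

**Lower bound, second case.** Fix $s$ with $(\gamma+1)/2<s<\kappa$. Then
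$$g(x,y)>(\gamma+1-s)x+sy\qquad\text{for }(x,y)\ne(0,0).$$
For $x<y$ this follows from (9) and homogeneity. For $x\ge y$ it follows from (10).

Since $s<\gamma$, the maximum in (8) is attained, and it is strictly less than $s-\gamma-1$. Also $\mathrm ED^s<\infty$, so every conditional moment in (8) is finite. Hence there is a constant $C\ge\mathrm ED^s$ with
$$\mathrm E[(D')^s\mid D=j]\le j^{s-1}+C\qquad\text{for all }j .$$

Give each open link of degree $j$ the weight $j^{s-1}$, and let $W_t$ be the total weight after $t$ queries. A link query removes $X_t^{s-1}$ and adds at most $D_t^s$. A jump adds $D_t^s$. In either case the conditional mean increment is at most $C$. So $\mathrm EW_{n\wedge T_u}\le W_0+Cn$.

At time $T_u$ the newest node alone contributes at least $u^s/2$. Therefore
$$\mathrm P(T_u\le n)\le2(W_0+Cn)\,u^{-s}.$$
Choosing $s>\kappa-\varepsilon$ proves the bound.

**Upper bound.** By Theorem 2 it suffices to construct one crawler without jumps that achieves the bound. Put $c(r)=g(r,1)-\gamma r\ge0$. Let $0\le x<y$. By (7) and monotonicity, a link of degree above $u^x$ leads to a degree above $u^y$ with probability at least
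$$u^{-y\,c(x/y)-o(1)}. \tag{11}$$
For $x=0$ this covers every link.

Given $r\in(0,1)$, set $x_0=0$ and $x_i=r^{L-i}$ for $1\le i\le L$. Choose $L\ge2$ so large that $x_1c(0)<\varepsilon/4$. The crawler runs in stages $i=0,\dots,L-1$ and makes $\lceil u^{q_i}\rceil$ queries in stage $i$. In stage $0$ it follows a path, always querying a link of the newest node. In stage $i\ge1$ it queries open links of the nodes of degree above $u^{x_i}$ found in stage $i-1$. If there are too few such links, it continues arbitrarily.

Put $n_{i+1}=q_i-x_{i+1}c(x_i/x_{i+1})$. If $n_{i+1}>0$, then (11) and comparison with a binomial variable show that stage $i$ finds at least $u^{n_{i+1}-o(1)}$ nodes of degree above $u^{x_{i+1}}$, with probability tending to one. Each retains at least $u^{x_{i+1}}-2$ open links. Since $x_L=1$ and $L$ is fixed, it suffices to arrange
$$n_i>0\ \ (1\le i\le L),\qquad q_i<n_i+x_i\ \ (1\le i<L),\qquad \max_iq_i<\kappa+\varepsilon. \tag{12}$$

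In the first case $c(1)=\kappa<1$. Choose $r$ close to one and $\delta>0$ with $c(r)+\delta<\min(r,\kappa+\varepsilon)$. Take $q_0=\varepsilon/2$ and $q_i=x_{i+1}(c(r)+\delta)$ for $i\ge1$. Then $n_1>\varepsilon/4$. For $i\ge1$ we have $n_{i+1}=\delta x_{i+1}$ and $q_i<rx_{i+1}=x_i$. So (12) holds.

In the second case choose $r\in(0,1)$ with
$$\kappa':=\frac{c(r)-r}{1-r}<\kappa+\frac\varepsilon4 .$$
Then $\kappa'\ge\kappa>1$ and $c(r)=\kappa'-(\kappa'-1)r$. Take $\varepsilon/4>\delta_1>\dots>\delta_{L-1}>0$, and set
$$q_0=\kappa'+\varepsilon/2,\qquad q_i=\kappa'-(\kappa'-1)x_i+\delta_i\quad(i\ge1).$$
All $q_i$ are below $\kappa+\varepsilon$, and $n_1>\kappa'+\varepsilon/4>q_1$. For $i\ge1$,
$$n_{i+1}=\kappa'(1-x_{i+1})+\delta_i>0 .$$
If $i+1<L$, then $n_{i+1}+x_{i+1}-q_{i+1}=\delta_i-\delta_{i+1}>0$. So (12) holds again. ∎

**Remark 4.** The fraction of nodes with degree above $u$ is $u^{-\gamma-1+o(1)}$. In the second case, every crawler therefore needs more queries than the inverse square root of that fraction. In the first case, BF needs fewer queries than the target node has neighbors.

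## 5 Examples

### 5.1 Bivariate Pareto degree correlation

Let $(D,D')$ be the integer parts of a pair $(Z,Z')$ with the joint tail used in [5],
$$\mathrm P(Z>x,\,Z'>y)=\left(1+\frac{x-\mu}{\sigma}+\frac{y-\mu}{\sigma}\right)^{-\gamma},\qquad x,y\ge\mu,$$
where $\mu\ge2$ is an integer. Condition (TP) holds by Section 2.1, so BF is optimal for extremes.

Differentiation gives
$$\mathrm P(Z'>y\mid Z=x)=\left(1+\frac{y-\mu}{\sigma+x-\mu}\right)^{-\gamma-1}.$$
Hence $\mathrm P(\Lambda>a)=(1+a)^{-\gamma-1}$. Also $\mathrm P(D'>ad\mid D=d)\le Ca^{-\gamma-1}$ for $a\ge1$, uniformly in $d$. Theorem 3 applies and gives, almost surely,
$$T_u^*\sim\frac{\log u}{v},\qquad v=\int_1^\infty\frac{da}{a(1+a)^{\gamma+1}} .$$
For $\gamma=1$, $v=\log2-\frac12$. By (5), the stationary walks need at least order $u^\gamma$ steps. The optimal crawler is thus exponentially faster than all three.

### 5.2 Gaussian degree correlation

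Let $(D,D')$ be the integer parts of Pareto variables with tail $(z/d_0)^{-\gamma}$, joined by a Gaussian copula with correlation $0\le\rho<1$. The normal score of $z$ is asymptotic to $\sqrt{2\gamma\log z}$. Substitution in the Gaussian density gives (G) with
$$g(x,y)=\frac{\gamma\,(x+y-2\rho\sqrt{xy})}{1-\rho^2},\qquad \eta=\frac{1+\rho}2 .$$
The critical correlation is $\rho_c=(\gamma-1)/(\gamma+1)$.

For $\rho<\rho_c$, (9) and (10) show that $\kappa$ is the largest $s$ for which $g(x,y)-(\gamma+1-s)x-sy$ is nonnegative. This is a quadratic form in $(\sqrt x,\sqrt y)$, and its determinant vanishes when $s(\gamma+1-s)=\gamma/(1-\rho^2)$. Therefore
$$\kappa=\begin{cases}\dfrac{\gamma+1}2+\sqrt{\dfrac{(\gamma+1)^2}4-\dfrac{\gamma}{1-\rho^2}},&\rho<\rho_c,\\[3mm] \gamma\,\dfrac{1-\rho}{1+\rho},&\rho>\rho_c.\end{cases}$$

For $\gamma=2$, the exponent falls from $2$ to $3/2$ as $\rho$ rises from $0$ to $1/3$. It then jumps to $1$ and decreases to $0$. The degree distribution stays the same throughout, so this change is due to the correlations alone.

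## 6 Conclusions

On the tree limit of a network with totally positive degree correlations and degrees at least two, one parameter-free crawler is best for all order statistics, hitting times and budgets. The reason is that totally positive kernels, and only those, admit a monotone simulation that ignores the order of the requests. Under the tail conditions of Section 4, the joint degree distribution also determines the optimal cost. It is logarithmic in the bivariate Pareto model, and for $\gamma>1$ its exponent has a discontinuous transition at $\eta=\gamma/(\gamma+1)$.

Several questions remain. We do not know whether nonnegativity of the $2\times2$ minors alone implies the conclusion of Theorem 2. The critical value of $\eta$ is not covered by Theorem 4. Finally, for link queries on finite networks we have treated only fixed budgets. Budgets large enough to deplete the hubs need a further argument.
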